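\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Axis-Parallel Trees and Intrinsic Dimension:\\
the Ambient Dimension Costs $1$, $\log^*d$, or $\log\log d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Decision trees, $k$-d trees, and random cut forests test one coordinate at a time. Such cuts are known to adapt to data on an affine subspace, while for curved data the known examples suggest a polynomial dependence on the ambient dimension. We determine the true dependence.

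For data of intrinsic dimension $k$ in $\ell_p^d$, the worst-case depth that an axis-parallel tree needs to shrink every cell diameter by a factor $\eps$ has order $\log(1/\eps)$ times $1$, $\log^*d$, or $\log\log d$, according as $k<p$, $k=p$, or $k>p$. One parameter-free rule attains all three bounds: cut the bounding box of two distant observations. The lower bounds hold for every axis-parallel tree. For manifolds with $s$ bounded derivatives and $p>1$, the transition moves to $k=sp$. Thus Euclidean manifolds of bounded curvature cost nothing in $d$ up to dimension three, $\log^*d$ in dimension four, and $\log\log d$ from dimension five on. We also show that for $k>1$ every axis-parallel tree law that is exactly preserved by deletions needs polynomial depth. Nevertheless, when its nodes are measured by their diameters, the ordinary random cut forest has stretch and energy guarantees on all data of bounded doubling dimension, at a cost of $\log\log d$.
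\end{abstract}

\section{Introduction}
A data set can have many coordinates and few degrees of freedom. A tree that tests one coordinate at a time is easy to read and cheap to evaluate, and this is how $k$-d trees \citep{bentley}, regression trees, and random cut forests \citep{rrcf} divide their data. The cells become useful neighborhoods once the observations inside them are close together. The number of levels needed for this is the basic geometric cost of a tree, and one would like it to depend only on the degrees of freedom.

\citet{df} made this question precise and answered it for oblique cuts. On data of doubling dimension $k$, their random projection trees halve the diameter of a cell in $O(k\log k)$ levels, whatever the ambient dimension $d$. Later work treated larger reductions \citep{dhesi}, other splitting rules \citep{verma}, regression \citep{kd}, and $k$-d trees in a random basis \citep{vempala}. All of these constructions give up the original coordinates.

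For coordinate cuts the evidence has been mostly negative. The union of the $d$ axes needs $d$ levels \citep{df}. Its doubling dimension is about $\log d$, however, so it shows only that the depth can be exponential in $k$. Recently \citet{guha} proved a bound free of $d$ for data on an affine subspace, and used it to control the stretch and the energy of a random cut forest (RCF). He also gave a set of doubling dimension two on which RCF cuts need $\Omega(\sqrt d)$ levels. That example concerns one cut law. It leaves open what axis-parallel trees can do on curved data, and whether $d$ must enter at all.

This paper answers both questions. Write
\begin{equation}
\Lambda(k,\theta)=
\begin{cases}1,&k<\theta,\\ \log^*d,&k=\theta,\\ \log\log d,&k>\theta.\end{cases}
\label{eq:lambda}
\end{equation}
For sets of fixed intrinsic dimension $k$ in $\ell_p^d$, the optimal number of levels per halving has order $\Lambda(k,p)$. The ambient dimension does enter, but only through an iterated logarithm.

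The reason is a budget on exceptions. An observation can fall on the opposite side of a cut from its close neighbors, by differing from them on a small set of coordinates. To do so against every cut, the data must contain many variants of that observation. Bounded dimension permits many variants only at a much finer scale, and a second exception must use a scale finer still. Below scale $1/d$, entire neighborhoods are too thin to be cut often. The function \eqref{eq:lambda} counts the exceptions that fit above that scale.

\paragraph{Main Results}
The following summary suppresses the covering constants.
\begin{description}
\item{Pair cuts and localization (Section~\ref{sec:upper}).}
We cut the bounding box of two distant observations instead of the box of the whole cell. This shrinks all diameters by a factor $\eps$ in depth $2^{O(k)}\log(1/\eps)\log\log d$. For fixed $k$ and $p$ the depth is $O(\Lambda(k,p)\log(1/\eps))$, and the number of cells has the optimal exponent $k$ in $1/\eps$ (Theorems~\ref{thm:halve} and~\ref{thm:all}). On manifolds with $s$ bounded derivatives, $\Lambda(k,sp)$ replaces $\Lambda(k,p)$.

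\item{Lower bounds for every tree (Section~\ref{sec:lower}).}
No axis-parallel tree does better, even if it is optimized offline. The factors $2^{\Omega(k)}$, $\log(1/\eps)$, and $\Lambda(k,p)$ are needed simultaneously (Theorem~\ref{thm:depth}). For fixed $p$ and large $k$, a constant reduction in diameter takes $(\log d)^{\Theta(k^2)}$ cells (Theorem~\ref{thm:size}). The smooth bound is also sharp, already on two sheets that are arbitrarily close to flat (Theorem~\ref{thm:smooth}).

\item{Deletion, stretch, and energy (Section~\ref{sec:stream}).}
Every axis-parallel tree law that is preserved by deletion needs depth $\Omega(d^{1-1/k}/\log d)$ (Theorem~\ref{thm:deletion}). The ordinary RCF still retains the geometry of such data. With diameters in place of box ranges, its expected stretch per scale is $O(k\log k+k\log\log d)$ (Theorem~\ref{thm:rcf}). This extends the energy comparison of \citet{guha} from affine to doubling dimension.
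\end{description}

\paragraph{Earlier Methods and Organization}
Section~\ref{sec:geometry} uses classical chaining \citep{talagrand} to prepare the geometry for both upper bounds. Counting paths by their exceptional answers comes from search with lies \citep{rivest}. Cuts placed between two observations appear in \citet{cutler}. Explainable clustering has used cuts conditioned to separate a farthest pair \citep{gpsy}, and has bounded separation probabilities in $\ell_p$ by H\"older's inequality \citep{mps}. That literature controls an average cost, which can ignore rare exceptions; a diameter cannot. \citet{bll} study a related question for consistent learners, using VC dimension together with doubling dimension.

We do not determine the base of the exponential in $k$, and we do not claim that the stretch bound is sharp.

\section{Dimension, Range, and Chains}
\label{sec:geometry}
A coordinate cut sees a set through its bounding box, and a set of small diameter can have a large box. This section compares the two sizes. It then joins the observations of a small neighborhood by short chains of sets whose boxes are small.

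Throughout, $S\subset\R^d$ is finite with at least two points, $d\ge4$, and $\|\cdot\|$ is the $\ell_p$ norm with $1\le p<\infty$. Logarithms have base two, and $\log^*d$ is the number of logarithms needed to bring $d$ down to at most one. For a set $F$, write $\Delta(F)$ for its diameter, $w_j(F)$ for its width in coordinate $j$, and $R(F)=\|w(F)\|$ for its \emph{range}. The range of a pair is its distance, and always
\begin{equation}
R(F)\le\min\{d,|F|\}\,\Delta(F).
\label{eq:trivial}
\end{equation}
Each internal node of an axis-parallel tree tests $x_j\le\theta$. The diameter of a node is the diameter of the points of $S$ that reach it. A tree has \emph{resolution} $\eps$ if every leaf has diameter at most $\eps\Delta(S)$.

\subsection{Intrinsic Dimension and Box Ranges}
\begin{definition}[Intrinsic dimension]
Let $k\ge1$ and $A\ge2$. The set $S$ has \emph{dimension $(k,A)$} if, for every $F\subseteq S$ and $0<\delta\le1$, the set $F$ can be partitioned into at most $(A/\delta)^k$ parts of diameter at most $\delta\Delta(F)$.
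\end{definition}
This is Assouad dimension with its constant displayed. Doubling dimension $k$, meaning that every subset splits into $2^k$ parts of at most half its diameter, gives dimension $(k,2)$. Conversely, dimension $(k,A)$ gives doubling dimension $k\log(2A)$. A union of $n$ sets of dimension $(k,A)$ has dimension $(k,n^{1/k}A)$.

\begin{definition}[Order]
\label{def:order}
Let $B\ge2$. The set $S$ has \emph{order $(\Lambda,B)$} in each of the following cases.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] $\Lambda=1$, and $R(F)\le B\Delta(F)$ for all nonempty $F\subseteq S$.
\item[(b)] $\Lambda=\log^*d$, and $R(F)\le B\Delta(F)\log(2|F|)$ for all nonempty $F\subseteq S$.
\item[(c)] $\Lambda=\log\log d$ and $B=2$, with no further condition.
\end{enumerate}
\end{definition}
Dimension and order pass to subsets and are unchanged by scaling.

\begin{lemma}[Range of a low-dimensional set]
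\label{lem:range}
A set of dimension $(k,A)$ has order $(\Lambda(k,p),B)$, with $B$ depending only on $k,p,A$.
\end{lemma}
\begin{proof}
The \emph{envelope} of a family of vectors is the coordinatewise supremum of their absolute values. The envelope of $n$ vectors of norm at most $a$ has norm at most $n^{1/p}a$.

Scale so that $\Delta(F)=1$. For $j\ge0$ partition $F$ into at most $(A2^j)^k$ parts of diameter at most $2^{-j}$, using one part for $j=0$. Let $\pi_j$ send each point to a representative of its part. Put $J=\lceil\log|F|\rceil$, $x_J=\pi_J(x)$, and $x_{j-1}=\pi_{j-1}(x_j)$. As $x$ varies, $x_0$ is constant, and $x_j-x_{j-1}$ takes at most $(A2^j)^k$ values, each of norm at most $2^{1-j}$. Adding the envelopes of these increments and of $x-x_J$ gives
\[
R(F)\le4A^{k/p}\sum_{j=1}^J2^{j(k/p-1)}+2|F|^{1/p}2^{-J}.
\]
This is bounded for $k<p$ and is $O(J)$ for $k=p$. For $k>p$ there is nothing to prove.
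\end{proof}

\begin{definition}[Smooth samples]
Let $k,s\ge1$ be integers. A \emph{patch} is a $C^s$ map $\phi:[0,1]^k\to\R^d$ with $\|\partial^\alpha\phi(u)\|\le A$ for $1\le|\alpha|\le s$ and $\|\phi(u)-\phi(u')\|\ge\|u-u'\|_\infty/A$. A \emph{$(k,s,A)$-sample} is a finite subset of the images of at most $A$ patches.
\end{definition}

\begin{lemma}[Range of a smooth sample]
\label{lem:smooth}
A $(k,s,A)$-sample has dimension $(k,A')$ and order $(\Lambda(k,sp),B)$, with $A'$ and $B$ depending only on $k,s,p,A$.
\end{lemma}
\begin{proof}
Here $C$ depends on $k,s,p,A$. If $F$ is divided into parts $F_c$ according to the patches, then $R(F)\le\sum_c(R(F_c)+\Delta(F))$. So we may assume that $F$ lies in one patch. Its preimage lies in a cube $Q\subseteq[0,1]^k$ of side $\sigma=\min\{1,A\Delta(F)\}$. Subdividing $Q$ gives the dimension bound, since $\phi$ is Lipschitz.

For a dyadic subcube $Q'$ of $Q$, let $P_{Q'}$ be the Taylor polynomial of $\phi$ of degree $s-1$ at its center. Suppose $Q'$ has side $\sigma2^{-j}$, with $j\ge1$ and parent $Q''$. Write $P_{Q'}-P_{Q''}$ in variables that rescale $Q'$ to $[-1,1]^k$. By Taylor's theorem its vector coefficients have norm at most $C\sigma2^{-js}$, so its envelope on $Q'$ obeys a bound of the same form. The envelope over all $2^{jk}$ such cubes has norm at most $C\sigma2^{j(k/p-s)}$. The nonconstant part of $P_Q$ contributes $C\sigma$. At level $J=\lceil\log|F|\rceil$, each of the $|F|$ Taylor remainders has norm at most $C\sigma2^{-J}$. Hence $R(F)\le C\sigma\sum_{j=0}^J2^{j(k/p-s)}$, which proves the claim.
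\end{proof}

\subsection{Chains of Thin Links}
The three cases of Definition~\ref{def:order} differ only in how far one link of a chain can reach. The next lemma is the only place where they are distinguished in the upper bounds.

\begin{lemma}[Short chains]
\label{lem:chain}
Let $F$ have dimension $(k,A)$ and order $(\Lambda,B)$. Suppose $\Delta(F)\le q^2$, where $0<q\le(4kAB)^{-2}$. There are a base point $o\in F$, an integer $I\le3\Lambda$, numbers $0<q_i\le q^{2^i}$, and families $\mathcal L_i$ of subsets of $F$, called links, for $0\le i<I$, with the following properties.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] $|\mathcal L_i|\le q_i^{-4k}$, and each link in $\mathcal L_i$ has range at most $q_i$.
\item[(ii)] Every $x\in F$ has a chain $o=x_0,x_1,\dots,x_I=x$ in which $x_i$ and $x_{i+1}$ lie in a common link of $\mathcal L_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
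Put $q_0=q$; the later $q_i$ are chosen below. Let $\mathcal P_i$ partition $F$ into at most $(Aq^2/q_i^2)^k\le q_i^{-2k}$ parts of diameter at most $q_i^2$, with $\mathcal P_0=\{F\}$. Let $\pi_i$ send each point to a representative of its part, and put $\mathcal N_i=\pi_i(F)$. The chain is $x_I=x$ and $x_i=\pi_i(x_{i+1})$. The last family is always $\mathcal L_{I-1}=\mathcal P_{I-1}$.

In case (a) take $I=1$. The single link has range at most $Bq^2\le q$. In the other two cases we arrange $q_{I-1}\le1/d$, so the last links have range at most $dq_{I-1}^2\le q_{I-1}$ by \eqref{eq:trivial}.

In case (c) take $q_{i+1}=q_i^2$ and $I=\lceil\log\log d\rceil+1$. For $i<I-1$ the links are the pairs $\{y,\pi_i(y)\}$ with $y\in\mathcal N_{i+1}$. There are at most $q_i^{-4k}$ of them, each of range at most $q_i^2$.

In case (b) take $q_{i+1}=2^{-1/\sqrt{q_i}}$. This is at most $q_i^2$, because $2^y\ge y^4$ for $y\ge16$. For $i<I-1$ the links are the sets $P\cap(\mathcal N_i\cup\mathcal N_{i+1})$ with $P\in\mathcal P_i$. Each has at most $2q_{i+1}^{-2k}$ points, so its range is at most
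\[
Bq_i^2\,(2+2kq_i^{-1/2})\le4kBq_i^{3/2}\le q_i .
\]
The numbers $z_i=q_i^{-1/2}/4$ satisfy $z_0\ge4$ and $z_{i+1}=2^{2z_i-2}\ge2^{z_i}$. Thus $I=\log^*d+1$ suffices.
\end{proof}

\section{Pair Cuts and Localization}
\label{sec:upper}
We first define the cut law. We then show that no observation disagrees often with a nearby base point. This bounds the number of occupied paths, and a union bound over those paths gives the depth. Throughout the section, $S$ has dimension $(k,A)$, order $(\Lambda,B)$, and diameter $\Delta$. Put
\[
t_0=\lceil30k\Lambda\rceil,\qquad H=\lceil10^5kAB\rceil,\qquad
G=\lfloor(32A)^k\rfloor^2H .
\]
These choices give $H\ge2000\ln G$.

\subsection{The Cut Law and Its Departures}
\begin{definition}[Pair-cut tree]
At a node holding a set $U$ with $\Delta(U)>0$, use a fixed rule to choose \emph{anchors} $a,b\in U$ with $\|a-b\|\ge\Delta(U)/2$. Choose coordinate $j$ with probability $|a_j-b_j|^p/\|a-b\|^p$, choose a uniform threshold between $a_j$ and $b_j$, and recurse on both sides.
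\end{definition}
Any point of $U$ and the point farthest from it are valid anchors, so one pass finds them. The rule is the $p$-cut law of \citet{guha} applied to the box of the anchors. It uses none of $k,A,B$. The anchors are separated almost surely. By H\"older's inequality, any fixed finite set $F$, inside the node or not, satisfies
\begin{equation}
\Prob(\text{the cut splits }F)\le
\sum_{j:a_j\ne b_j}\frac{|a_j-b_j|^{p-1}w_j(F)}{\|a-b\|^p}
\le\frac{R(F)}{\|a-b\|}\le\frac{2R(F)}{\Delta(U)} .
\label{eq:split}
\end{equation}

Fix $0<\rho\le\Delta$ and an integer $m\ge\max\{4kAB,t_0\}$. Call a node \emph{live} if its diameter exceeds $\rho$. Stop every path at its first node that is not live, or at depth $m$, whichever comes first. Let $Y$ be the number of terminal nodes.

Partition $S$ into at most $(2Am^{40}\Delta/\rho)^k$ \emph{pieces} of diameter at most $\rho m^{-40}/2$. In units where $\rho=2$, apply Lemma~\ref{lem:chain} to each piece with $q=m^{-20}$. A \emph{departure} of $x$ is a cut on its stopped path that separates $x$ from the base point of its piece. Let $D_F$ be the largest number of departures of a point of the piece $F$.

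\begin{lemma}[Few departures]
\label{lem:depart}
For every piece $F$ and integer $t\ge t_0$, we have $\Prob(D_F\ge t)\le m^{-3t}$. Consequently
\begin{equation}
(\E Y^2)^{1/2}\le2\,(2Am^{40}\Delta/\rho)^k\,(3m/t_0)^{t_0}.
\label{eq:count}
\end{equation}
\end{lemma}
\begin{proof}
Let $o$ be the base point of $F$. For $Z\subseteq\{1,\dots,m\}$, let $\gamma(o,Z)$ be the stopped path that takes the side opposite to $o$ at the steps in $Z$, and the side containing $o$ at all other steps. Its current node is determined by its earlier cuts. By \eqref{eq:split}, conditionally on those cuts, its next cut splits a given link of $\mathcal L_i$ with probability at most $q_i$.

Suppose $x\in F$ has at least $t$ departures, and let $Z$ consist of the steps of the first $t$. Up to the last of these steps, $x$ follows $\gamma(o,Z)$. Each of the $t$ cuts splits one of the $I$ links in the chain of $x$. Put $h_i=5k+t2^{-i-2}$. Since $t\ge10kI$, we have $\sum_{i<I}h_i<t$. So for some $i$, a link of $\mathcal L_i$ is split at more than $h_i$ steps in $Z$. A union bound over $Z$, over its subsets, and over the links gives
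\[
\Prob(D_F\ge t)\le m^t2^t\sum_{i<I}q_i^{-4k}q_i^{h_i}
\le(2m)^tq^{t/4}\sum_{i<I}q_i^k\le m^{-3t}.
\]

Every terminal node meeting $F$ is the end of some $\gamma(o,Z)$ with $|Z|\le D_F$. For $3\le t\le m$ there are at most $(3m/t)^t\le m^t$ sets $Z$ of size at most $t$. The number of these nodes therefore has second moment at most
\[
(3m/t_0)^{2t_0}+\sum_{t>t_0}m^{2t}m^{-3t}\le4(3m/t_0)^{2t_0}.
\]
Minkowski's inequality over the pieces proves \eqref{eq:count}.
\end{proof}

\subsection{Depth and the Number of Cells}
\begin{theorem}[Halving every diameter]
\label{thm:halve}
For every integer $t\ge t_0$, with probability at least $1-2G^{-t}$, every node of the pair-cut tree at depth $Gt$ has diameter at most $\Delta/2$.
\end{theorem}
\begin{proof}
Take $\rho=\Delta/2$, $m=Gt$, and $u=Ht$. There are $n_1\le m^{41k}$ pieces, each of diameter at most $\Delta/32$. Separately, partition $S$ into at most $n_0=\lfloor(32A)^k\rfloor$ \emph{clusters} of diameter at most $\Delta/32$. The \emph{type} of a live node is the ordered pair of clusters containing its anchors.

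Suppose that $D_F\le t$ for every piece and that some node at depth $m=n_0^2u$ is live. Along its path, some type $(P,P')$ occurs at least $u+1$ times. Let $a,b$ be the anchors at occurrence $u+1$, and let $o,o'$ be their base points. No earlier cut on the path separates $a$ from $b$, so at most $2t$ earlier cuts separate $o$ from $o'$. Moreover, this part of the path is an initial segment of $\gamma(o,Z)$ for some $Z$ with $|Z|\le t$.

Now fix $(P,P',o,o',Z)$ in advance, with $o$ and $o'$ within $\Delta/32$ of $P$ and $P'$ respectively. At a live node of type $(P,P')$, the anchors are more than $\Delta/4$ apart, and they lie within $\Delta/16$ of $o$ and $o'$. By \eqref{eq:split}, each anchor is separated from the corresponding base point with probability at most $1/4$. So the cut separates $o$ from $o'$ with conditional probability at least $1/2$. Apply the Azuma--Hoeffding inequality to the first $u$ such nodes on $\gamma(o,Z)$, padding with fair coins if there are fewer. The probability that $u$ of them occur and at most $2t\le u/4$ separate $o$ from $o'$ is at most $e^{-u/8}$.

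The probability of failure is thus at most
\[
n_1m^{-3t}+n_0^2n_1^2(3G)^te^{-Ht/8}.
\]
The first term is at most $m^{-t}\le G^{-t}$, since $t\ge30k$. For the second, $k\le G$ gives
\begin{equation}
(Gt)^k=(Gk)^k(t/k)^k\le G^{2k}2^t\le G^{3t}.
\label{eq:power}
\end{equation}
Hence the second term is at most $G^{249t}e^{-Ht/8}\le G^{-t}$.
\end{proof}

\begin{theorem}[Depth and size at every resolution]
\label{thm:all}
Let $0<\eps\le1/2$ and $L=\lceil\log(1/\eps)\rceil$. Stop the pair-cut tree at nodes of diameter at most $\eps\Delta$. With probability at least $1/2$ it has
\[
\text{depth at most }\ CGk\Lambda L
\qquad\text{and}\qquad
\text{at most }\ \eps^{-k}(GL)^{Ck\Lambda}\ \text{ leaves},
\]
where $C$ is absolute. One may take $\Lambda=\Lambda(k,p)$ for every set of dimension $(k,A)$, and $\Lambda=\Lambda(k,sp)$ for a smooth sample, with $G$ independent of $d$ and $|S|$.
\end{theorem}
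\begin{proof}
Take $\rho=\Delta/2$, $m=521Gt_0$, and $W=G^{130t_0}$. Equations \eqref{eq:count} and \eqref{eq:power} give $\E Y^2\le W^2$. By Theorem~\ref{thm:halve}, some terminal node is live with probability at most $2G^{-521t_0}\le W^{-4}$. Put $\alpha=2\log W$. Using Cauchy--Schwarz on that event,
\[
\E\sum_{U\text{ terminal}}\Delta(U)^\alpha
\le\bigl(W2^{-\alpha}+W\cdot W^{-2}\bigr)\Delta^\alpha
\le W^{-1/2}\Delta^\alpha .
\]
The subtree at a terminal node is a pair-cut tree on its own data, so the same round can be repeated there. After $4L+2$ rounds the expected sum is at most $W^{-2L-1}\Delta^\alpha$. A node of diameter greater than $\eps\Delta$ would contribute more than $W^{-2L}\Delta^\alpha$. Hence the depth is at most $m^*=(4L+2)m$, except with probability $1/W\le1/4$.

Apply \eqref{eq:count} again, with $\rho=\eps\Delta$ and depth $m^*$. Since $m^*/t_0=O(GL)$, it gives $\E Y\le\eps^{-k}(GL)^{O(t_0)}$ by \eqref{eq:power}. Markov's inequality proves the size bound. The last sentence of the theorem follows from Lemmas~\ref{lem:range} and~\ref{lem:smooth}.
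\end{proof}

For doubling dimension $k$, case (c) gives $G=2^{O(k)}$ uniformly in $p$. The depth is then $2^{O(k)}\log(1/\eps)\log\log d$, and a constant resolution takes $(\log d)^{O(k^2)}$ leaves.

\paragraph{Regression.}
By \eqref{eq:trivial}, the proof of Lemma~\ref{lem:chain} allows $n=|S|\ge4$ in place of $d$. Suppose $\Delta=1$, and a $1$-Lipschitz function is observed on $S$ with independent centered noise of variance at most one. Averaging within leaves has mean squared error on $S$ at most $\eps^2+(\text{number of leaves})/n$. Take $\eps=n^{-1/(k+2)}$, and redraw the tree until Theorem~\ref{thm:all} holds. For fixed $k,A$, the error is $n^{-2/(k+2)+o(1)}$ uniformly in $d$. This is the minimax exponent for $k$ variables \citep{stone}, attained in the original coordinates.

\section{Lower Bounds for Every Axis-Parallel Tree}
\label{sec:lower}
The constructions in this section use up the departures that Lemma~\ref{lem:depart} allows. The first two arrange the variants of an observation in a hierarchy, which keeps the dimension bounded. The third realizes the same idea on smooth sheets.

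\paragraph{A tagged hierarchy.}
For $0\le j\le J$, the vertices of level $j$ are the binary strings of length $\lfloor kj\rfloor$, with ancestry given by prefixes. There are at most $2^{kJ+1}$ vertices. For $i\ge j$, a vertex of level $j$ has between $2^{k(i-j)-1}$ and $2^{k(i-j)+1}$ descendants at level $i$. We write $\omega$ for a vertex of level $J$. Its \emph{tag} $y_\omega$ has one coordinate for each nonroot vertex $v$. This coordinate is $2^{-j}$ if $v$ is the level-$j$ vertex on the path to $\omega$, and zero otherwise. Such tags also underlie the example of \citet{guha}. We have $1/2\le\|y_\omega\|\le1$. If distinct $\omega,\omega'$ have their last common ancestor at level $j$, then $2^{-j-1}\le\|y_\omega-y_{\omega'}\|\le2^{1-j}$.

Any family of points that satisfies the weaker bounds
\begin{equation}
2^{-j-2}\le\|x_\omega-x_{\omega'}\|\le2^{2-j}
\label{eq:ultra}
\end{equation}
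has dimension $(k,64)$. Indeed, a subset whose last common ancestor is at level $j<J$ has diameter at least $2^{-j-2}$. Group it by ancestors at level $\min\{J,j+\lceil\log(16/\delta)\rceil\}$. This gives at most $2(32/\delta)^k$ parts of the required diameter.

\subsection{Depth}
\begin{lemma}[A set that hides from any few coordinates]
\label{lem:hide}
Let $k\ge p$ and let $d$ be sufficiently large in terms of $k,p$. There is a set $X$ of dimension $(k,64)$, using at most $\sqrt d$ coordinates, whose points have norms in $[1/4,1]$, and there is an integer $m\ge c\Lambda(k,p)$, such that any $m$ coordinates vanish together at some point of $X$. Here $c=c(k,p)>0$, and $c$ is absolute for $k\ge2p$.
\end{lemma}
\begin{proof}
Define checkpoints by $j_0=1$ and
\[
j_{t+1}=\Bigl\lceil\frac{kj_t+2}{k-p}\Bigr\rceil\quad(k>p),
\qquad
j_{t+1}=j_t+\lceil2^{kj_t+2}\rceil\quad(k=p).
\]
Let $m$ be the largest index with $2^{2kj_m+2}\le\sqrt d$. Put $J=j_m$ and $M=\lceil2^{pJ}\rceil$. For $k>p$ the ratio $j_{t+1}/j_t$ is bounded, by $5$ if $k\ge2p$. For $k=p$ we have $j_{t+1}\le2^{(k+3)j_t}$. In both cases $m\ge c\Lambda(k,p)$.

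Each vertex $v$ of level $i\ge2$ will \emph{erase} a set $E_v\subseteq\{1,\dots,M\}$ of size at most $M2^{-pi}$. Below a vertex of level $j_t$, the total size available at the levels in $(j_t,j_{t+1}]$ is at least
\[
\sum_{i=j_t+1}^{j_{t+1}}2^{k(i-j_t)-1}\lfloor M2^{-pi}\rfloor
\ge M2^{-kj_t-2}\sum_{i=j_t+1}^{j_{t+1}}2^{(k-p)i}\ge M .
\]
For each checkpoint vertex with $t<m$, choose the sets of these descendants to cover $\{1,\dots,M\}$. Let $z_\omega\in\R^M$ be zero at the indices erased on the path to $\omega$, and $M^{-1/p}$ elsewhere. At most half the indices are erased, so $1/2\le\|z_\omega\|\le1$.

Let $X$ consist of the tensor products $x_\omega=y_\omega\otimes z_\omega$. They have norms in $[1/4,1]$ and use at most $2^{2kJ+2}$ coordinates. Suppose $\omega,\omega'$ have their last common ancestor at level $j$. An erasure at level $i$ changes $z$ by at most $2^{-i}$, so $\|z_\omega-z_{\omega'}\|\le2^{1-j}$. This gives the upper bound in \eqref{eq:ultra}. The coordinates belonging to the level-$(j+1)$ ancestor of $\omega$ give the lower bound.

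Finally, let $(v_1,i_1),\dots,(v_m,i_m)$ be any $m$ coordinates. Descend the hierarchy, passing between levels $j_{t-1}$ and $j_t$ through a vertex that erases $i_t$. The resulting $x_\omega$ vanishes at all $m$ coordinates.
\end{proof}

\begin{theorem}[The depth is optimal]
\label{thm:depth}
Let $k\ge p$, let $d$ be sufficiently large in terms of $k,p$, and let $\eps\le1/16$ satisfy $2^k\log(1/\eps)\le\sqrt d$. There is a set $S\subset\R^d$ of dimension $(k,2^{12})$ on which every axis-parallel tree of resolution $\eps$ has depth at least
\[
c\,2^k\log(1/\eps)\,\Lambda(k,p).
\]
Here $c=c(k,p)>0$, and $c$ is absolute for $k\ge2p$.
\end{theorem}
\begin{proof}
Put $N=\lfloor2^k\rfloor$ and $L=\lfloor\log(1/\eps)\rfloor-3\ge\frac15\log(1/\eps)$. Let $S$ consist of the origin and, for each $0\le l<L$, of $N$ copies of $2^{-l}X$. All copies use disjoint coordinates.

We check the dimension for a subset $F$ that is not contained in one copy. Every point of $F$ then has norm at most $\Delta(F)$, so the copies meeting $F$ have $2^{-l}\le4\Delta(F)$. The origin and the copies with $2^{1-l}\le\delta\Delta(F)$ form a single part. Each other copy needs at most $(128\cdot2^{-l}/(\delta\Delta(F)))^k$ parts. The total is at most $1+2N(512/\delta)^k\le(2^{12}/\delta)^k$.

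Every nonzero point of $S$ has norm greater than $2\eps\ge\eps\Delta(S)$, so the origin is alone in its leaf. If its path tested at most $m$ coordinates of some copy, a point of that copy would vanish on every tested coordinate and reach the same leaf. The path therefore has length greater than $NLm$.
\end{proof}

For $k<p$, equally spaced points on a line give the matching bound $\Omega(\log(1/\eps))$. The proof of Theorem~\ref{thm:depth} counts only the coordinates that are read. It therefore also applies to a single axis-parallel rule around the origin, and it loses only a factor $r$ for cuts that combine $r$ coordinates.

\subsection{The Number of Cells}
\begin{theorem}[A quadratic exponent for the size]
\label{thm:size}
Let $k\ge8p$ and let $d$ be sufficiently large in terms of $k,p$. There is a set $S\subset\R^d$ of dimension $(k,192)$ on which every axis-parallel tree of resolution $1/16$ has at least $(\log d)^{ck^2/p}$ leaves, where $c>0$ is absolute.
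\end{theorem}
\begin{proof}
Put $J=\lfloor(\log d)/(4k)\rfloor$, $N=\lfloor2^k\rfloor$, and $M=\lceil2^{pJ+1}\rceil$. Use the checkpoints $j_0=\lceil\sqrt J\rceil$ and $j_{t+1}=\lceil(1+8p/k)j_t\rceil\le(1+9p/k)j_t$. Let $m$ be the largest integer with $j_{2m}\le J$, so that $m=\Theta((k/p)\log\log d)$.

For $1\le t\le2m$, put $P=2N2^{pj_t}$. Let $\mathcal E_t$ consist of the empty set and the residue classes in $\{1,\dots,NM\}$ modulo the primes in $[P,2P]$, as in the sieve of \citet{egh}. Each class has size at most $NM/P+1\le M2^{-pj_t}$. Also
\[
|\mathcal E_t|\le4P^2\le2^{3pj_t-1}\le2^{k(j_t-j_{t-1})-1}.
\]
So we can assign a member of $\mathcal E_t$ to each vertex of level $j_t$ in such a way that all members occur below every vertex of level $j_{t-1}$. Let $E_\omega$ be the union of the sets assigned along the path to $\omega$.

Let $Q$ be a set of at most $Nm$ indices, and let $i\in Q$. At most $Nm\log(NM)$ primes divide a nonzero difference $i-i'$ with $i'\in Q$. The interval $[P,2P]$ contains at least $\sqrt P\ge2^{\sqrt J/2}$ primes, which is more. Hence some member of $\mathcal E_t$ meets $Q$ exactly in $\{i\}$. It follows that every subset of $Q$ of size at most $2m$ equals $E_\omega\cap Q$ for some $\omega$ below any prescribed vertex of level $j_0$.

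Divide the indices into blocks $K_1,\dots,K_N$ of size $M$, and put $K_0=\emptyset$. The set $S$ consists of the points
\[
\bigl(y_\omega,\ M^{-1/p}\mathbf 1_{K_a\triangle E_\omega}\bigr),\qquad0\le a\le N .
\]
They use at most $d$ coordinates. For fixed $a$ they satisfy \eqref{eq:ultra}, so $S$ has dimension $(k,192)$. We have $\Delta(S)<8$, and a point with $a=0$ is at distance at least $1/2$ from every point with $a\ne0$. Two such points cannot share a leaf.

Suppose a tree has fewer than $N^m$ leaves. Since $N^m<2^{\lfloor kj_0\rfloor}$, some vertex of level $j_0$ has no tested tag coordinate at or below it. Keep only the points with $\omega$ below that vertex, and contract the cuts with an empty side. The remaining tree tests only the two-valued coordinates, and none twice on a path.

Consider a node of depth at most $Nm$. Let $Q$ be the indices tested above it, and suppose that the set $Q_1\subseteq Q$ with nonzero answers has size at most $m$. Some block $K_a$ with $a\ne0$ meets $Q$ in at most $m$ indices. We can realize both $Q_1$ and $Q_1\triangle(K_a\cap Q)$ as $E_\omega\cap Q$. So the node contains a point with label $0$ and a point with label $a$, and it is not a leaf. There are consequently at least $\binom{Nm}m\ge N^m$ nodes at depth $Nm$, a contradiction. Finally, $N^m\ge(\log d)^{ck^2/p}$.
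\end{proof}

\subsection{Smooth Sheets}
The next construction uses the translates of one function. Its bumps are the standard ones showing that points have zero Sobolev capacity when $sp\le k$ \citep{ah}.

\begin{theorem}[The smooth transition]
\label{thm:smooth}
Let $p>1$, let $k,s\ge1$ be integers with $k\ge sp$, and let $d$ be sufficiently large. There is a $(k,s,10k)$-sample in $\R^d$ on which every axis-parallel tree of resolution $1/2$ has depth at least $c\Lambda(k,sp)$, where $c=c(k,s,p)>0$.
\end{theorem}
\begin{proof}
Constants depend on $k,s,p$, and function norms are taken on $\R^k/\Z^k$. Fix a smooth $\chi:\R^k\to[0,1]$ that equals one on $[-1,1]^k$ and is supported in $(-2,2)^k$. For an integer $h\ge2$, let $\psi_h$ be the periodic extension of
\[
\chi(4^hu)\quad(k>sp),\qquad
\frac1h\sum_{j=h+1}^{2h}\chi(2^ju)\quad(k=sp).
\]
It equals one on $[-4^{-h},4^{-h}]^k$, and $\|\psi_h\|_{C^{s+1}}\le C4^{h(s+1)}$. In the first case $\|\psi_h\|_{W^{s,p}}\le C4^{-h(k/p-s)}$. In the second case the derivatives of the summands live on disjoint shells, so $\|\psi_h\|_{W^{s,p}}\le Ch^{1/p-1}$.

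Start with $\Phi_0=1$ and a large constant integer $n_1$. Let $h_t\ge\log n_t$ be the least integer with $\|\psi_{h_t}\|_{W^{s,p}}\le n_t^{-3s-3}$, and put
\[
\Phi_t(u)=\Phi_{t-1}(u)\bigl(1-\psi_{h_t}(n_tu)\bigr),\qquad n_{t+1}=4^{h_t}n_t\ge n_t^3 .
\]
The product rule gives $\|\Phi_t\|_{C^{s+1}}\le n_{t+1}^{2s+2}$ by induction. It then gives
\[
\|\Phi_t-\Phi_{t-1}\|_{W^{s,p}}\le Cn_t^{2s+2}\,n_t^s\,n_t^{-3s-3}=C/n_t .
\]
Thus $\|\Phi_m-1\|_{W^{s,p}}\le C/n_1$ for every $m$.

Put $M=n_{m+1}^{2s+3}$, with $m$ as large as $k+M^k\le d$ permits. We have $n_{t+1}\le n_t^C$ for $k>sp$ and $n_{t+1}\le2^{n_t^C}$ for $k=sp$. Hence $m\ge c\Lambda(k,sp)$. For $i\in(M^{-1}\Z/\Z)^k$ define $z_i(u)=M^{-k/p}\Phi_m(u-i)$. For $|\alpha|\le s$, the norm of $\partial^\alpha(z-M^{-k/p}\mathbf 1)(u)$ is the $L^p$ norm of a step function that is uniformly within $C/n_{m+1}$ of $\partial^\alpha(\Phi_m-1)$. It is therefore at most $C/n_1\le1/4$. So
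\[
\phi_0(u)=\bigl(u/(10k),\,0\bigr),\qquad\phi_1(u)=\bigl(u/(10k),\,z(u)\bigr)
\]
are patches. Let $S$ consist of both images of the grid of spacing $1/n_{m+1}$ in $[0,1]^k$. Then $\Delta(S)\le1.1$, while $\|\phi_1(u)-\phi_0(u)\|\ge3/4$.

Descend any tree. Before its $t$th cut, maintain a cube $Q_t\subseteq[0,1]^k$ of side $2/n_t$ whose two images lie in the current cell. If the cut tests a coordinate of $u$, take $Q_{t+1}\subset Q_t$ on one side of it. If it tests $z_i$, center $Q_{t+1}$ at a point of $i+n_t^{-1}\Z^k$ in the concentric cube of side $1/n_t$. Then $z_i=0$ on $Q_{t+1}$, so both images take the same branch. A cut on an unused coordinate allows any subcube. Each $Q_t$ with $t\le m+1$ contains a grid point. None of the nodes reached up to depth $m$ can therefore be a leaf.
\end{proof}

Increasing $n_1$ brings the second sheet as close to a flat one as desired in $C^s$, uniformly in $d$. The two flat sheets lie in an affine space of dimension $k+1$. Thus dimension-free localization on affine data does not survive arbitrarily small $C^s$ perturbations when $k\ge sp$.

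\section{Deletion, Stretch, and Energy}
\label{sec:stream}
An RCF can be maintained on a stream because deletion preserves its law \citep{rrcf}. This section shows that no law with that property can have small depth. It then shows that the distances and the energy of an RCF adapt to intrinsic dimension all the same.

\subsection{The Depth of a Consistent Law}
A \emph{tree law} assigns to each finite subset of $\R^d$ a random axis-parallel tree with singleton leaves. It is \emph{deletion consistent} if removing points, and contracting the cuts with an empty side, gives a hierarchy with the law assigned to the remaining set.

\begin{theorem}[Consistency costs polynomial depth]
\label{thm:deletion}
Let $k>1$ and let $d$ be sufficiently large. For every deletion-consistent law there is a set $S\subset\R^d$ of dimension $(k,128)$ such that the deepest node of diameter at least $\Delta(S)/4$ has expected depth at least $c_k\,d^{1-1/k}/\log d$.
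\end{theorem}
\begin{proof}
Use the tagged hierarchy with the largest $J$ such that $2^{kJ+1}\le d$. Put $h=2^{-J}$, $\eta=1/(16J)$, and $\Gamma=(h\Z\cap[0,d^2))^d$. Draw the tree on $\Gamma$ and condition on it. Independently choose a uniform $x\in\Gamma$ and a uniform injection $\sigma$ of the tag coordinates into $\{1,\dots,d\}$. Place the tags by $\sigma$, and let $S=\{x\}\cup\{x+y_\omega\}_\omega$. This set has dimension $(k,128)$ and diameter at most $2$. It lies in $\Gamma$ except with probability $1/d$.

A node of the tree is a product of grid intervals, of cardinalities $n_1,\dots,n_d$. Follow $x$ to the first node where $\sum_i\min\{1,1/(hn_i)\}\ge\eta d$. The sum starts at $1/d$, ends at $d$, and grows by at most one per cut. At the stopping node it is therefore at most $2\eta d$. Given that node, the coordinates of $x$ are independent and uniform in its intervals.

Say that a vertex $v$ of level $j\ge1$ \emph{exits} if $x_{\sigma(v)}+2^{-j}$ lies outside the corresponding interval. A given $\omega$ exits with probability $d^{-1}\sum_i1/n_i\ge h\eta$. Conditionally on this event, any other vertex exits with probability at most $2\eta d/(d-1)\le4\eta$. For each $\omega$ fix an $\omega'$ in a different branch of the root. Call $\omega$ \emph{counted} if it exits and no other vertex on the paths to $\omega$ and $\omega'$ exits. The expected number counted is at least $2^{\lfloor kJ\rfloor}h\eta/2=\Omega_k(d^{1-1/k}/\log d)$. Restricting to $S\subseteq\Gamma$ lowers this expectation by at most one.

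For a counted $\omega$, the point $x+y_\omega$ leaves the path of $x$ before the stopping node, at a cut on coordinate $\sigma(\omega)$. These cuts are distinct, and they survive the deletion of $\Gamma\setminus S$. If any $\omega$ is counted, the stopping node still contains $x$ and $x+y_{\omega'}$, which are at distance at least $1/2$. Averaging over the tree and fixing a best choice of $(x,\sigma)$ proves the theorem.
\end{proof}

\subsection{Random Cut Forests Measured by Diameter}
Take $p=1$. An RCF tree $T$ chooses a coordinate in proportion to the width of the node's data, and then a uniform threshold. Define $d_T(x,y)$ to be the \emph{diameter} of the last node containing both $x$ and $y$, where \citet{guha} uses its range. The tree law is unchanged, and an update alters these diameters along only one path.

\begin{theorem}[Stretch from intrinsic dimension]
\label{thm:rcf}
Let $S\subset\ell_1^d$ have dimension $(k,A)$, order $(\Lambda,B)$, and diameter $\Delta$. Put $\lambda=Ck(\Lambda+\log(kAB))$ for a sufficiently large absolute $C$. For $x,y\in S$ at distance $\delta>0$,
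\[
d_T(x,y)\ge\delta,\qquad
\E\,d_T(x,y)\le2\lambda\bigl(1+\log(\Delta/\delta)\bigr)\delta .
\]
For doubling dimension $k$, one may take $\lambda=O(k\log k+k\log\log d)$.
\end{theorem}
\begin{proof}
Use the Poisson description of the cuts \citep{roy,guha}. Thresholds arrive on each axis at unit rate per unit length, and each one divides every current cell whose data it splits. The number that split a set $F$ in unit time is Poisson with mean $R(F)$.

We claim that a cell $U$ breaks, within time $\lambda/\Delta(U)$ and with probability at least $1/2$, into cells of diameter at most $\Delta(U)/2$. Rescale so that $\Delta(U)=\lambda$ and the time is one. Put $q=(4kAB\lambda)^{-2}$. Partition $U$ into at most $q^{-3k}$ pieces of diameter at most $q^2$, and apply Lemma~\ref{lem:chain} to each. The probability that some link is split at least $8k$ times is at most $1/4$. Indeed, each piece contributes at most $\sum_iq_i^{-4k}q_i^{8k}\le2q^{4k}$. Outside this event, at most $24k\Lambda$ thresholds separate any point from its base point.

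Two base points at distance at least $\lambda/4$ are separated by fewer than $\lambda/8$ thresholds with probability at most $e^{-\lambda/32}$. Our choice of $\lambda$ gives $q^{-6k}e^{-\lambda/32}\le1/4$ and $\lambda/8>48k\Lambda$. Points more than $\lambda/2$ apart have base points at least $\lambda/4$ apart. With probability at least $1/2$, every such pair is therefore separated. This proves the claim.

Let $U_\tau$ be the cell of $x$ at time $\tau$, and let $\tau_*$ be the time at which $x$ and $y$ separate. Separating thresholds arrive at rate $\delta$, independently of the past, so
\[
\E\,d_T(x,y)=\delta\;\E\int_0^{\tau_*}\Delta(U_\tau)\,d\tau .
\]
Divide time into rounds, where a round that starts in the cell $U$ lasts $\lambda/\Delta(U)$. Each round contributes at most $\lambda$ to the integral, and halves the diameter with conditional probability at least $1/2$. After $1+\lfloor\log(\Delta/\delta)\rfloor$ halvings the pair has separated. This proves the upper bound. The lower bound holds because the node contains both points.
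\end{proof}

\begin{corollary}[Intrinsic dimension controls the energy]
For a field $f$ on $S$ and $h>0$, let
\[
\mathcal H_h(f)=\tfrac12\sum_{\{x,y\}}e^{-\|x-y\|_1/h}(f_x-f_y)^2,
\]
and define $\mathcal H_h^T$ in the same way using $d_T$. Let $\delta_*$ be the least distance between distinct points of $S$, and put $a=2\lambda(1+\log(\Delta/\delta_*))$. Then
\[
\mathcal H_{h/a}(f)\le\E\,\mathcal H^T_h(f)\le\mathcal H_h(f).
\]
\end{corollary}
\begin{proof}
As in \citet{guha}, apply Jensen's inequality to each pair. Theorem~\ref{thm:rcf} gives $e^{-a\delta/h}\le\E e^{-d_T(x,y)/h}\le e^{-\delta/h}$. Multiply by $(f_x-f_y)^2/2$ and sum.
\end{proof}

\subsubsection*{AI Use Statement}
This paper was written by an AI system and has not been refereed.

\end{document}
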